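# Which Strategies Almost Go Extinct under Multiplicative Weights Updates in Graphical Constant-Sum Games?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-person zero-sum game with a unique, fully mixed Nash Equilibrium (NE), Multiplicative Weights (MW) updates with a small constant step-size make at least two probability densities *fluctuate*: they come arbitrarily close to zero and recover, infinitely often. Cheung (2018) proved this, and asked whether it extends to graphical constant-sum games, whether all densities fluctuate, and whether one can tell which do. We show that in every graphical constant-sum game with a unique NE, for all step-sizes and almost every starting point, a density fluctuates if and only if its equilibrium value lies strictly between 0 and 1. If the game has no payoff ties, play is nearly pure in all but a vanishing fraction of rounds, and each strategy is played for a share of time equal to its equilibrium probability.

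The word "almost" cannot be removed. If the unique NE is fully mixed, then from every other starting point at least three densities fluctuate, and at least four in two-person games. Both numbers are sharp. In an open set of $n\times n$ games, for all step-sizes, there are trajectories on which the other $2n-4$ densities stay bounded away from zero forever. This can happen even from the uniform starting point. In graphical games, deciding whether a given strategy can be spared in this way is NP-hard.

## 1 Introduction

Multiplicative Weights (MW) updates are a basic tool in algorithm design [1], and a standard model of learning and evolution. In zero-sum games with a fully mixed Nash Equilibrium (NE), their continuous-time counterpart, Replicator Dynamics, keeps every probability density bounded away from zero [17]. MW updates with constant step-size do not. Bailey and Piliouras [3] and Cheung [6] showed that they converge to the boundary of the state space.

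Convergence to the boundary says that at every late time *some* density is tiny, but not which one. When densities are population shares, this is the question one cares about. Are all species in danger, or can a few of them absorb all the instability? Say that a density *fluctuates* if its lower limit is zero and its upper limit is positive. Cheung [6] showed that at least two densities fluctuate in a two-person zero-sum game with a unique, fully mixed NE, provided the step-size is small. He asked whether this generalizes to graphical games, whether all or only some densities fluctuate, and whether those that do can be identified by a proof or an efficient algorithm.

We show that the answer is "all" for almost every starting point. In any graphical constant-sum game with a unique NE $\mathbf x^*$, and for any step-sizes, the fluctuating densities are exactly those with $0<x^*_a<1$ (Theorem 6). Hence one linear program identifies them. In games without payoff ties we obtain a much finer description (Theorem 7). For some $\kappa>0$, all but $\mathcal O(T^{1-\kappa})$ of the first $T$ iterates lie within distance $\exp(-T^{\kappa})$ of a *pure* strategy profile, and strategy $a$ is played for a fraction $x^*_a+o(1)$ of the time. The players thus realize the mixed equilibrium by time-sharing, with almost no randomization.

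For arbitrary starting points the answer is "only some". When the unique NE is fully mixed, the minimum number of fluctuating densities along a non-equilibrium trajectory is exactly four for two-person games, and exactly three for graphical games (Theorems 8 and 9). The two-person examples exist in every dimension $n\ge3$, survive perturbation of the payoffs, and work for all step-sizes. Even Rock-Paper-Scissors has non-equilibrium trajectories on which neither player ever approaches a pure strategy. Finally, it is NP-hard to decide whether a given strategy in a graphical game stays away from extinction on some non-equilibrium trajectory (Theorem 12).

The closest earlier result is the extremism theorem of Cheung and Piliouras [8, Theorems 9 and 10]. It concerns two-person games under nondegeneracy conditions. Given $\delta>0$, and a step-size that is small in terms of $\delta$, it provides a dense set of starting points whose trajectories visit the $\delta$-neighbourhood of the pure profiles, and do so repeatedly. It does not identify the strategies involved or the proportion of time spent there. Theorem 7 holds for a set of starting points of full measure, for every fixed step-size, and for any number of players.

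**Energy vs. Volume.** Consider the payoff difference between two strategies of a player, when her opponents sample from their current mixed strategies. The square of its *mean* drives the growth of the energy function used in [3, 6]. Its *variance* drives the volume expansion discovered by Cheung and Piliouras [7], who also observed that only polynomial volume is available. We turn that observation into a logarithmic bound on the total variance along almost every individual trajectory. We then show that protecting even one strategy from almost-extinction requires a polynomial amount of variance.

The exceptional trajectories are found by running MW updates *backward*. The inverse map is a proximal-point step [9], and it is attracted to equilibria of subgames. We identify cycles of such equilibria that trap backward trajectories, and pass to a limit.

**Other Related Work.** Concentration near pure profiles is known when MW updates use sampled actions [2]; our dynamics has no noise. Lemma 2 below adapts Robinson's induction for fictitious play [18], whose convergence is known to extend to approximate best responses [15] and to zero-sum networks [10]. We need only some polynomial rate, and make no attempt to optimize it. For sharper regret bounds with constant step-size in special games, see [4, 14]. The cycles in Section 5 resemble the periodic orbit of continuous fictitious play found by Sparrow, van Strien and Harris [19], along which both players remain indifferent.

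## 2 Preliminary

**Games and Nash Equilibrium.** There are $m\ge2$ players with disjoint finite strategy sets $S_1,\dots,S_m$. Let $S=\bigcup_iS_i$ and $N=|S|$, and let $i(a)$ be the owner of strategy $a$. The set of mixed profiles is a product of simplices $\Delta\subset\mathbb R^S$, and the coordinates $x_a$ are called **densities**. A **pair** always means two distinct strategies of the same player, and sums over $\{a,b\}$ range over unordered pairs. We write $\mathbf v_{ab}=\mathbf e_a-\mathbf e_b$.

In a **graphical constant-sum game**, each edge of a graph on the players carries a two-person constant-sum game, and each player uses one strategy on all her edges. On each edge we subtract half of the constant from both payoffs, which affects neither the equilibria nor the dynamics. The payoff to strategy $a$ at profile $\mathbf x$ is then $(\mathbf A\mathbf x)_a$, where $\mathbf A$ is a *skew-symmetric* $S\times S$ matrix with zero diagonal blocks. Let
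$$\Psi(\mathbf p)=\sum_i\max_{a\in S_i}p_a .$$
Since $\mathbf x^\top\mathbf A\mathbf x=0$, we have $\Psi(\mathbf A\mathbf x)\ge0$ on $\Delta$, with equality exactly at the NE. In particular, a NE can be computed by linear programming [5].

**Multiplicative Weights Updates.** Player $i$ has an arbitrary step-size $\varepsilon_i>0$, and $\varepsilon_a:=\varepsilon_{i(a)}$. The update is $\mathbf x(t+1)=f(\mathbf x(t))$, where
$$f(\mathbf x)_a=x_a\cdot\frac{\exp(\varepsilon_a(\mathbf A\mathbf x)_a)}{\sum_{b\in S_{i(a)}}x_b\exp(\varepsilon_a(\mathbf A\mathbf x)_b)} .$$
The fraction is the **multiplier** of $a$. It is continuous on $\Delta$, and lies in $[1/\Lambda,\Lambda]$ for some constant $\Lambda>1$. Starting points are always fully mixed. A density **persists** if $\inf_tx_a(t)>0$, and **fluctuates** if $\liminf x_a(t)=0<\limsup x_a(t)$.

We also use cumulative payoff coordinates $\mathbf p\in\mathbb R^S$. Let
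$$\Phi(\mathbf p)=\sum_i\frac1{\varepsilon_i}\ln\sum_{a\in S_i}e^{\varepsilon_ip_a},\qquad F(\mathbf p)=\mathbf p+\mathbf A\nabla\Phi(\mathbf p).$$
If $\nabla\Phi(\mathbf p(0))=\mathbf x(0)$ and $\mathbf p(t+1)=F(\mathbf p(t))$, then $\mathbf x(t)=\nabla\Phi(\mathbf p(t))$ for all $t$. The difference $\Phi-\Psi$ is bounded.

Throughout, $C$ and $\kappa$ are positive constants that depend only on the game and the step-sizes, and may change from line to line. Constants hidden in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ may also depend on the starting point. "Almost every" refers to Lebesgue measure. For comparison, we record the prior result.

**Theorem 1** ([6])**.** *Suppose a two-person zero-sum game has a unique NE, which is fully mixed. If the step-sizes are sufficiently small and $\mathbf x(0)$ is not the NE, then at least two densities fluctuate.*

## 3 Energy and Volume

For a pair $\{a,b\}$ and a pure profile $\mathbf s\in\Delta$, let $D_{ab}(\mathbf s)=\mathbf v_{ab}^\top\mathbf A\mathbf s$ be the payoff advantage of $a$ over $b$. When the players sample $\mathbf s$ independently according to $\mathbf x$, its mean and variance are
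$$\mu_{ab}(\mathbf x)=\mathbf v_{ab}^\top\mathbf A\mathbf x,\qquad \sigma^2_{ab}(\mathbf x)=\sum_{\{c,d\}}x_cx_d\,(\mathbf v_{ab}^\top\mathbf A\mathbf v_{cd})^2, \tag{1}$$
because $\mathbf s$ has covariance matrix $\sum_{\{c,d\}}x_cx_d\mathbf v_{cd}\mathbf v_{cd}^\top$. Define
$$V(\mathbf x)=\sum_{\{a,b\}}x_ax_b\,\mu_{ab}(\mathbf x)^2,\qquad W(\mathbf x)=\sum_{\{a,b\}}x_ax_b\,\sigma^2_{ab}(\mathbf x).$$
Note that $V(\mathbf x)=0$ if and only if $\mathbf x$ is a fixed point of $f$.

We first control $V$. With $\mathbf x=\nabla\Phi(\mathbf p)$,
$$\Phi(F(\mathbf p))-\Phi(\mathbf p)=g(\mathbf x):=\sum_i\frac1{\varepsilon_i}\ln\sum_{a\in S_i}x_ae^{\varepsilon_i(\mathbf A\mathbf x)_a},\qquad\text{and } g\ge\kappa V\text{ on }\Delta. \tag{2}$$
To see the inequality, subtract each player's expected payoff in her exponents. This leaves $g$ unchanged, as these payoffs sum to zero. Then use $e^y\ge1+y+\kappa y^2$ for bounded $y$, and $\ln(1+y)\ge\kappa y$ for bounded $y\ge0$.

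**Lemma 2.** *For every $\mathbf p\in\mathbb R^S$ and $T\ge1$, we have $0\le\Phi(F^T(\mathbf p))-\Phi(\mathbf p)\le CT^{1-1/N}$.*

We defer the proof to Section 8.

**Corollary 3.** *From every starting point, $\sum_{t<T}V(\mathbf x(t))\le CT^{1-1/N}$. If the NE $\mathbf x^*$ is unique, then also $\big\|\sum_{t<T}(\mathbf x(t)-\mathbf x^*)\big\|=\mathcal O(T^{1-1/N})$.*

*Proof.* The first claim follows from (2). Let $\bar{\mathbf x}$ be the average of $\mathbf x(0),\dots,\mathbf x(T-1)$. Then $T\,\Psi(\mathbf A\bar{\mathbf x})=\Psi(\mathbf p(T)-\mathbf p(0))=\mathcal O(T^{1-1/N})$. Hoffman's bound [13] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Applied to $\{\mathbf x\in\Delta:\Psi(\mathbf A\mathbf x)\le0\}=\{\mathbf x^*\}$, it gives $\|\bar{\mathbf x}-\mathbf x^*\|\le C\,\Psi(\mathbf A\bar{\mathbf x})$. $\square$

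The bound on $W$ is far stronger, but it holds only almost everywhere.

**Lemma 4.** *The map $F$ is a bijection of $\mathbb R^S$. For almost every starting point,*
$$\sum_{t<T}W(\mathbf x(t))=\mathcal O(\ln T). \tag{3}$$

We call a starting point **typical** if it satisfies (3).

*Proof.* Suppose $F(\mathbf p)=F(\mathbf p')$, and let $\mathbf x,\mathbf x'$ be the corresponding profiles. Then $\mathbf p-\mathbf p'=-\mathbf A(\mathbf x-\mathbf x')$, so
$$0=(\mathbf p-\mathbf p')\cdot(\mathbf x-\mathbf x')=\sum_a\varepsilon_a^{-1}(\ln x_a-\ln x'_a)(x_a-x'_a).$$
Hence $\mathbf x=\mathbf x'$, and therefore $\mathbf p=\mathbf p'$. For any $\mathbf q$, the bounded continuous map $\mathbf p\mapsto\mathbf q-\mathbf A\nabla\Phi(\mathbf p)$ has a fixed point by Brouwer's theorem, so $F$ is onto.

The Hessian of $\Phi$ is $\mathbf J=\sum_{\{a,b\}}\varepsilon_ax_ax_b\mathbf v_{ab}\mathbf v_{ab}^\top$. The matrix $\mathbf Z=\mathbf J^{1/2}\mathbf A\mathbf J^{1/2}$ is skew-symmetric, so its nonzero eigenvalues have the form $\pm\lambda_r\sqrt{-1}$. Thus
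$$\det DF=\det(\mathbf I+\mathbf A\mathbf J)=\det(\mathbf I+\mathbf Z)=\prod_r(1+\lambda_r^2)\ge1+\tfrac12\operatorname{tr}(\mathbf Z\mathbf Z^\top).$$
By (1),
$$\operatorname{tr}(\mathbf Z\mathbf Z^\top)=\sum_{\{a,b\}}\sum_{\{c,d\}}\varepsilon_a\varepsilon_c\,x_ax_bx_cx_d\,(\mathbf v_{ab}^\top\mathbf A\mathbf v_{cd})^2\ge(\min_i\varepsilon_i)^2\,W(\mathbf x).$$
Since $W$ is bounded, $\det DF\ge\exp(\kappa W(\mathbf x))$.

Let $Q\subset\mathbb R^S$ be a unit cube. Each step moves a point by a bounded distance, so $F^T(Q)$ lies in a cube of side $CT$. By injectivity and change of variables,
$$\int_Q\exp\Big(\kappa\sum_{t<T}W(\mathbf x(t))\Big)\,\mathrm d\mathbf p(0)\le\operatorname{vol}(F^T(Q))\le(CT)^N .$$
By Markov's inequality, the integrand exceeds $T^{N+2}$ on a set of measure at most $C^N/T^2$. The Borel–Cantelli lemma gives (3) for almost every $\mathbf p(0)$. Finally, $\nabla\Phi$ is a linear projection followed by a diffeomorphism onto the relative interior of $\Delta$, so (3) holds for almost every $\mathbf x(0)$. $\square$

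## 4 Typical Starting Points: Almost Extinction for All

The following lemma collects what we need about a unique NE; see Section 8 for its proof.

**Lemma 5.** *Suppose the NE $\mathbf x^*$ is unique, and let $\{a,b\}$ be a pair with $x^*_b>0$.*

*(a) If $x^*_a=0$, then $\mu_{ab}(\mathbf x^*)<0$.*

*(b) If $x^*_a>0$, then there is a pair $\{c,d\}$ with $x^*_c,x^*_d>0$ and $\mathbf v_{ab}^\top\mathbf A\mathbf v_{cd}\ne0$.*

**Theorem 6.** *Consider any graphical constant-sum game with a unique NE $\mathbf x^*$, and any step-sizes. For every typical starting point, and hence for almost every starting point, the following hold for all $a\in S$.*

*(a) If $x^*_a\in\{0,1\}$, then $x_a(t)\to x^*_a$ exponentially fast.*

*(b) If $0<x_a^*<1$, then $x_a(t)$ fluctuates. More precisely,*
$$\limsup_{t\to\infty}x_a(t)\ge x^*_a\qquad\text{and}\qquad\min_{t\le T}x_a(t)=\mathcal O\big(T^{-1/(2N)}\sqrt{\ln T}\big).$$

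Here is the idea behind (b). If $a$ persists, then whenever a rival $b$ has substantial density, their owner is mixing. By (3), the payoff difference between $a$ and $b$ must then be nearly deterministic. This freezes both the ratio $x_b/x_a$ and the relevant choices of the opponents. But the opponents must keep varying those choices, for their time averages converge to $\mathbf x^*$.

*Proof.* (a) Let $x^*_a=0$, and choose a pair $\{a,b\}$ with $x^*_b>0$. By Corollary 3, $\frac1T\ln(x_a(T)/x_b(T))$ tends to $\varepsilon_a\mu_{ab}(\mathbf x^*)$, which is negative by Lemma 5. The case $x^*_a=1$ follows.

(b) The bound on the upper limit follows from Corollary 3. Choose a pair $\{a,b\}$ with $x^*_b>0$. Fix a large $T$, and put
$$\delta=\min_{t\le T}x_a(t),\qquad r_t=\frac{x_b(t)}{x_a(t)},\qquad\mu_t=\mu_{ba}(\mathbf x(t)),\qquad\sigma_t^2=\sigma^2_{ab}(\mathbf x(t)).$$
Then $r_{t+1}=r_te^{\varepsilon_a\mu_t}$. We bound the following sum from both sides:
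$$\mathcal E=\sum_{t<T}\big(|r_{t+1}-r_t|+r_t\sigma_t^2\big).$$

*Upper bound.* Since $r_t\le\delta^{-2}x_a(t)x_b(t)$, typicality gives $\sum_{t<T}r_t\sigma_t^2=\mathcal O(\delta^{-2}\ln T)$.

Any fixed finite set of real numbers $y$ satisfies $|y|\le Cy^2$. We use this twice, to show that
$$|\mu_t|\le C(\mu_t^2+\sigma_t^2)\qquad\text{and}\qquad|\mu_{t+1}-\mu_t|\le C\sigma_t^2. \tag{4}$$
The first inequality follows by taking expectations in $|D_{ab}|\le CD_{ab}^2$. For the second, write $\mathbf x=\mathbf x(t)$ and $\mathbf x'=\mathbf x(t+1)$. Then
$$\mathbf x'-\mathbf x=\sum_{\{c,d\}}(x'_cx_d-x_cx'_d)\,\mathbf v_{cd},$$
and each coefficient is at most $\Lambda x_cx_d$ in absolute value. So $|\mu_{t+1}-\mu_t|\le\Lambda\sum_{\{c,d\}}x_cx_d|\mathbf v_{ab}^\top\mathbf A\mathbf v_{cd}|\le C\sigma_t^2$ by (1).

Now sum by parts. As $\mu_t$ is bounded,
$$\kappa\sum_{t<T}r_t\mu_t^2\le\sum_{t<T}\mu_t(r_{t+1}-r_t)=\mu_Tr_T-\mu_0r_0-\sum_{t<T}r_{t+1}(\mu_{t+1}-\mu_t).$$
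The right side is $\mathcal O(\delta^{-2}\ln T)$, by (4) and the bounds $r_t\le1/\delta$ and $r_{t+1}\le\Lambda^2r_t$. Moreover, (4) gives $|r_{t+1}-r_t|\le Cr_t|\mu_t|\le Cr_t(\mu_t^2+\sigma_t^2)$. Hence $\mathcal E=\mathcal O(\delta^{-2}\ln T)$.

*Lower bound.* Take $\{c,d\}$ from Lemma 5(b), and let
$$S'=\{c'\in S_{i(c)}:\mathbf v_{ab}^\top\mathbf A\mathbf e_{c'}=\mathbf v_{ab}^\top\mathbf A\mathbf e_c\}.$$
Let $\varphi_t$ and $\varphi^*$ be the total density of $S'$ in $\mathbf x(t)$ and in $\mathbf x^*$. Since $c\in S'$ and $d\notin S'$, we have $0<\varphi^*<1$. By (1), $\sigma_t^2\ge\kappa\varphi_t(1-\varphi_t)$.

Choose $\Omega(T^{1/N})$ disjoint windows in $[0,T)$, each of length a sufficiently large multiple of $T^{1-1/N}$. By Corollary 3, the average of $\mathbf x(t)$ over each window is as close to $\mathbf x^*$ as we wish. So each window contains a time with $r_t\ge x_b(t)\ge x^*_b/2$, a time with $\varphi_t\ge\varphi^*/2$, and a time with $1-\varphi_t\ge(1-\varphi^*)/2$.

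Each window also contains a time $\tau$ with $\sigma_\tau^2\ge\kappa$. Indeed, if $\varphi_t$ stays on one side of $1/2$, one of the last two times will do. Otherwise it crosses $1/2$, and next to the crossing it lies in $[1/(2\Lambda),1/2]$.

Now either $r_\tau\ge x^*_b/4$, or $r_t$ varies by at least $x^*_b/4$ within the window. In both cases the window contributes at least a positive constant to $\mathcal E$. Hence $\mathcal E=\Omega(T^{1/N})$, and so $\delta^2=\mathcal O(T^{-1/N}\ln T)$. $\square$

We say that a game has **no ties** if $D_{ab}(\mathbf s)\ne0$ for every pair $\{a,b\}$ and every pure profile $\mathbf s$. For two players, this means that no row or column of the payoff matrix has a repeated entry. This holds for almost all matrices, and also for Matching Pennies and Rock-Paper-Scissors. Let $\rho(\mathbf x)=\max_i(1-\max_{a\in S_i}x_a)$ be the $\ell_\infty$-distance from $\mathbf x$ to the nearest pure profile.

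**Theorem 7.** *Consider a graphical constant-sum game with no ties, any step-sizes, and a typical starting point. Uniformly in $\lambda\ge1$,*
$$\#\{t<T:\rho(\mathbf x(t))>e^{-\lambda}\}=\mathcal O(\lambda\,T^{1-1/N}).$$
*Suppose moreover that the NE $\mathbf x^*$ is unique, and let $\eta_T=\exp(-T^{1/(2N)})$. Then, up to errors of $\mathcal O(T^{-1/(2N)})$, each density $x_a(t)$ is at least $1-\eta_T$ for a fraction $x^*_a$ of the times $t<T$, and at most $\eta_T$ for a fraction $1-x^*_a$.*

*Proof.* Let $\gamma=\min|D_{ab}(\mathbf s)|>0$. Then
$$V(\mathbf x)+W(\mathbf x)=\sum_{\{a,b\}}x_ax_b\,\mathbb E[D_{ab}^2]\ge\gamma^2\sum_{\{a,b\}}x_ax_b\ge\frac{\gamma^2}2\rho(\mathbf x).$$
By Corollary 3 and (3), $\sum_{t<T}\rho(\mathbf x(t))=\mathcal O(T^{1-1/N})$.

Fix $\rho_0\in(0,1/(2\Lambda))$ so small that $|\mu_{ab}(\mathbf x)-D_{ab}(\mathbf s)|\le\gamma/2$ for all pairs whenever $\|\mathbf x-\mathbf s\|_\infty\le\rho_0$. Delete the $\mathcal O(T^{1-1/N})$ times at which $\rho>\rho_0$. This leaves $\mathcal O(T^{1-1/N})$ intervals. On each of them the nearest pure profile $\mathbf s$ is constant, since a density at most $\rho_0$ stays below $1/2$ for one more step.

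Let $\{a,b\}$ be a pair in which $a$ is played in $\mathbf s$. On the interval, $\ln(x_b/x_a)$ is negative and monotone, and changes by at least $\varepsilon_a\gamma/2$ per step. So it exceeds $-\lambda-\ln N$ at no more than $C\lambda$ times. Outside these times, taken over all such pairs, $\rho\le e^{-\lambda}$. This proves the first claim. For the second, take $\lambda=T^{1/(2N)}$ and use the time averages in Corollary 3. $\square$

## 5 Arbitrary Starting Points: Four Densities, and Sometimes No More

In this section the NE $\mathbf x^*$ is unique and fully mixed. By Corollary 3, every density either persists or fluctuates. We begin with two identities.

For $\mathbf z\in\Delta$, let $\pi_a(\mathbf z)$ be the payoff to $a$ at $\mathbf z$ minus the expected payoff of its owner. Then $\mathbf x^\top\mathbf A\mathbf z=\mathbf x\cdot\pi(\mathbf z)$ for all $\mathbf x\in\Delta$, and $\pi(\mathbf x^*)=0$. Define the weighted relative entropy
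$$K_{\mathbf z}(\mathbf x)=\sum_{a:\,z_a>0}\varepsilon_a^{-1}z_a\ln(z_a/x_a)\in[0,\infty].$$
As in the standard analysis of MW updates [11], the update rule gives
$$K_{\mathbf z}(f(\mathbf x))=K_{\mathbf z}(\mathbf x)+g(\mathbf x)+\mathbf x\cdot\pi(\mathbf z). \tag{5}$$
In particular, $H:=K_{\mathbf x^*}$ has the same increments as $\Phi$. If $\mathbf x(0)\ne\mathbf x^*$, then $H(\mathbf x(t))\to\infty$, as in [3, 6]. Indeed, otherwise $g(\mathbf x(t))\to0$, and every limit point is a fully mixed fixed point, hence equal to $\mathbf x^*$. This contradicts $H(\mathbf x(t))\ge H(\mathbf x(0))>0$.

Next, let $\mathcal T$ be the space of vectors that sum to zero on each $S_i$, and let $\Pi$ be the orthogonal projection onto $\mathcal T$. The map $\Pi\mathbf A$ is invertible on $\mathcal T$, since a nonzero kernel vector $\mathbf v$ would give further equilibria $\mathbf x^*+\eta\mathbf v$ for small $\eta$. Put $\mathbf M=(\Pi\mathbf A|_{\mathcal T})^{-1}\Pi$. This matrix is skew-symmetric, annihilates vectors that are constant on each $S_i$, and satisfies
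$$\mathbf x-\mathbf x^*=\mathbf M\mathbf A\mathbf x=\mathbf M\,\pi(\mathbf x)\qquad\text{for all }\mathbf x\in\Delta. \tag{6}$$
If $m=2$, then $\Pi\mathbf A$ exchanges the two players' components of $\mathcal T$, and so the diagonal blocks of $\mathbf M$ vanish.

Conversely, if a game has a fully mixed NE $\mathbf x^*$ and $\Pi\mathbf A$ is invertible on $\mathcal T$, then its NE is unique. Any NE $\mathbf z$ has $\pi(\mathbf z)\le0$ and $\mathbf x^*\cdot\pi(\mathbf z)=-\mathbf z\cdot\pi(\mathbf x^*)=0$, so $\pi(\mathbf z)=0$ and (6) applies. Thus the assumption of this section is an open condition on $\mathbf A$, and $\mathbf M$ and $\mathbf x^*$ depend continuously on $\mathbf A$.

**Theorem 8.** *Suppose a graphical constant-sum game has a unique NE, which is fully mixed. For all step-sizes and every starting point other than the NE, at least three densities fluctuate. If there are two players, at least two densities of each player fluctuate.*

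*Proof.* Let $E$ be the set of strategies whose densities fluctuate. We claim that for every $a\in S$ there are $b,c\in E\setminus\{a\}$ with $M_{bc}\ne0$. Such $b$ and $c$ are distinct, and belong to different players when $m=2$. Applying the claim again with $a=b$, and with $a=c$, yields the theorem.

Suppose the claim fails for $a$. Summing (6) over time gives
$$\sum_{\tau=t}^{t'-1}(x_b(\tau)-x^*_b)=\sum_{c\in S}\frac{M_{bc}}{\varepsilon_c}\ln\frac{x_c(t')}{x_c(t)}.$$
Let $t_1<t_2<\cdots$ be the times at which $x_a\ge x^*_a/2$, and take $t=t_n$ and $t'=t_{n+L}$. For $b\in E\setminus\{a\}$, the right side is bounded independently of $n$ and $L$: the terms with $c\in E\setminus\{a\}$ vanish, and all other densities are bounded below at both times. So we can fix $L$ such that, for every $n$, each $b\in E\setminus\{a\}$ has $x_b\ge x^*_b/2$ at some time in $[t_n,t_{n+L})$.

The times $t_n$ have positive lower density by Corollary 3. Hence there is an $L'$ with $t_{n+L}-t_n\le L'$ for infinitely many $n$. For these $n$, we have $x_b(t_n)\ge\Lambda^{-L'}x^*_b/2$ for all $b\in E\setminus\{a\}$. Thus all densities are bounded below at arbitrarily late times, contradicting $H(\mathbf x(t))\to\infty$. $\square$

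In view of Theorem 6, one might expect Theorem 8 to be far from the truth. It is in fact optimal.

**Theorem 9.** *The following hold for every choice of step-sizes.*

*(a) For each $n\ge3$ there is a nonempty open set of $n\times n$ zero-sum games, independent of the step-sizes, with these properties. Each game in it has a unique, fully mixed NE, and a starting point from which exactly four densities fluctuate while the other $2n-4$ persist. For some game in the set, the uniform profile is such a starting point.*

*(b) In Rock-Paper-Scissors there are $\delta>0$ and a non-equilibrium trajectory on which, at all times, each player has two densities that are at least $\delta$.*

*(c) There is a four-player graphical constant-sum game with a unique, fully mixed NE, and a trajectory on which exactly three densities fluctuate. All densities of one player persist.*

All three parts come from one structure. A **relay** is a cyclic sequence of distinct strategies $a_1,\dots,a_k$, with indices modulo $k$, such that for each $r$ there is a fixed point $\mathbf z^r$ of $f$ satisfying
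$$\{c:z^r_c=0\}=\{a_r,a_{r+1}\}\qquad\text{and}\qquad\pi_{a_r}(\mathbf z^r)<0<\pi_{a_{r+1}}(\mathbf z^r).$$
A profile is a fixed point exactly when $\pi$ vanishes on its support, so this notion does not depend on the step-sizes.

Suppose a fixed point $\mathbf z$ vanishes exactly at $a$ and $b$. Reading (6) in coordinates $a$ and $b$ shows that $M_{ab}\ne0$, and that
$$\pi(\mathbf z)=\frac{x^*_b\mathbf e_a-x^*_a\mathbf e_b}{M_{ab}},\qquad\mathbf z=\mathbf x^*+\mathbf M\,\frac{x^*_b\mathbf e_a-x^*_a\mathbf e_b}{M_{ab}}. \tag{7}$$
Conversely, if $M_{ab}\neq0$ and the last vector is positive outside $a$ and $b$, then it is such a fixed point, because $\Pi\mathbf A\mathbf M=\Pi$. Therefore $\mathbf z^r$ is the only fixed point with its support. Moreover, a relay survives small perturbations of $\mathbf A$, and the points $\mathbf z^r$ vary continuously.

Given a relay, define the closed set
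$$\Gamma_\delta=\{\mathbf x\in\Delta:\text{ for some } r,\ x_c\ge\delta\text{ for all }c\notin\{a_r,a_{r+1}\}\}.$$
On a trajectory inside $\Gamma_\delta$, every strategy outside the relay persists.

The map $f$ is a homeomorphism of $\Delta$. Indeed, $F$ commutes with adding a constant on each $S_i$, so Lemma 4, applied to subgames, shows that $f$ is a bijection on the relative interior of every face. Since $\Delta$ is compact, $f^{-1}$ is continuous.

**Lemma 10.** *Fix the step-sizes and a game with a relay. There is a $\delta>0$ such that, in every sufficiently close game (with its own $f$, $\mathbf x^*$ and $\mathbf z^1$),*
$$f^{-n}\big((1-s)\mathbf x^*+s\mathbf z^1\big)\in\Gamma_\delta\qquad\text{for all }n\ge0\text{ and }0\le s<1 .$$

Intuitively, while $a_r$ is nearly extinct, a backward trajectory is attracted to $\mathbf z^r$. Near $\mathbf z^r$, strategy $a_r$ recovers while $a_{r+1}$ dies out, and the trajectory is handed over to $\mathbf z^{r+1}$.

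*Proof.* Let $\mathcal G$ be a compact neighbourhood of the game in which the relay survives. We regard the game as an extra coordinate that never changes, so that $f$ is a homeomorphism of the compact space $\mathcal G\times\Delta$. All sets below lie in this space, which makes all constants uniform over $\mathcal G$. We suppress the extra coordinate.

Write $K_r=K_{\mathbf z^r}$, which is continuous with values in $[0,\infty]$. Let $\alpha_r=-\pi_{a_r}(\mathbf z^r)>0$ and $\beta_r=\pi_{a_{r+1}}(\mathbf z^r)>0$. For $\mathbf y=f^{-1}(\mathbf x)$, identity (5) reads
$$K_r(\mathbf y)=K_r(\mathbf x)-g(\mathbf y)-\beta_r\,y_{a_{r+1}}+\alpha_r\,y_{a_r}. \tag{8}$$

*Step 1: if $x_{a_r}=0$ and $K_r(\mathbf x)<\infty$, then $f^{-n}(\mathbf x)\to\mathbf z^r$.* The last term of (8) vanishes along the backward trajectory. So $K_r$ does not increase, and both $g$ and the density of $a_{r+1}$ tend to zero. By (2), every limit point is a fixed point with the same support as $\mathbf z^r$, and hence equals $\mathbf z^r$.

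*Step 2: passing near $\mathbf z^r$.* At $\mathbf z^r$, the multiplier of $a_r$ is less than $1$. The sets $\{K_r\le2\omega\}$ shrink to $\mathbf z^r$ as $\omega\to0$. So there are $\omega>0$ and $\theta\in(0,1)$ such that, for all $r$,
$$f^{-1}(\mathbf x)_{a_r}\ge x_{a_r}/\theta\qquad\text{on }U_r:=\{K_r\le2\omega\}.$$
Choose $\eta>0$ with $\alpha_r\Lambda\eta/(1-\theta)\le\omega$ for all $r$, and let
$$O_r=\{K_r<\omega,\ x_{a_r}<\eta\},\qquad X_r=\{\mathbf x\in U_r:x_{a_r}\ge\eta\}.$$
The set $O_r$ is open and contains $\mathbf z^r$, and $X_r$ is compact.

Follow a fully mixed point of $O_r$ backward, until the density of $a_r$ first reaches $\eta$. As long as the trajectory is in $U_r$, this density grows by a factor of at least $1/\theta$ per step, and it is at most $\Lambda\eta$ through the final step. So the positive terms in (8) sum to at most $\omega$. By induction, the trajectory stays in $U_r$ and reaches $X_r$.

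*Step 3: the handover.* On the compact set $X_r\cap\{x_{a_{r+1}}=0\}$, all other densities are positive, so $K_{r+1}$ is finite. By Step 1, this set is covered by the open sets $f^n(O_{r+1})$ with $n\ge1$. Hence there is an $n_0$, common to all $r$, such that
$$Y_r=X_r\setminus\bigcup_{n=1}^{n_0}f^n(O_{r+1})$$
is a compact set of fully mixed points. The part of the segment $[\mathbf x^*,\mathbf z^1]$ outside $O_1$ is also a compact set of fully mixed points. Let $H_0$ bound $H$ on this set and on all $Y_r$.

A point of $[\mathbf x^*,\mathbf z^1)$ either has $H\le H_0$ or lies in $O_1$. In the latter case, its backward trajectory visits $O_1,X_1,O_2,X_2,\dots$ in turn, for as long as $H>H_0$. Once $H\le H_0$, this remains true, because $H$ does not increase backward. Hence every point of the trajectory has $H\le H_0$, or lies within $n_0$ steps of some $U_r$.

In the first case all densities are bounded below. On $U_r$, all densities except those of $a_r$ and $a_{r+1}$ are bounded below, and $n_0$ steps lose a factor of at most $\Lambda^{n_0}$. This gives $\delta$. $\square$

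**Proposition 11.** *Fix the step-sizes and a game with a relay, and take $\delta$ from Lemma 10. For every sufficiently small $h>0$:*

*(a) some starting point at Euclidean distance $h$ from $\mathbf x^*$ has its whole forward trajectory in $\Gamma_\delta$;*

*(b) there is a game on the same graph, within distance $Ch$ of the given one, whose NE is at distance $h$ from $\mathbf x^*$, and in which the forward trajectory of $\mathbf x^*$ stays in $\Gamma_\delta$.*

*Proof.* (a) Fix $n$. The curve $s\mapsto f^{-n}((1-s)\mathbf x^*+s\mathbf z^1)$ joins $\mathbf x^*$ to $\mathbf z^1$, so it contains a point $\mathbf x^{(n)}$ at distance $h$ from $\mathbf x^*$. By Lemma 10, $f^t(\mathbf x^{(n)})\in\Gamma_\delta$ for $0\le t\le n$. Since $\Gamma_\delta$ is closed, any limit point of the $\mathbf x^{(n)}$ is as required. It is fully mixed because $h$ is small.

(b) Let $\mathcal B$ be the closed ball of radius $h$ about $\mathbf x^*$ in $\mathbf x^*+\mathcal T$. For $\mathbf u\in\mathcal B$, let $\mathbf L_{\mathbf u}$ be the block-diagonal matrix with blocks $\mathbf I+(\mathbf x^*_i-\mathbf u_i)\mathbf 1^\top$. Then $\mathbf A_{\mathbf u}=\mathbf L_{\mathbf u}^\top\mathbf A\mathbf L_{\mathbf u}$ is a game on the same graph, and $\Pi\mathbf A_{\mathbf u}\mathbf x=\Pi\mathbf A(\mathbf x-\mathbf u)$ for $\mathbf x\in\Delta$. So its unique NE is $\mathbf u$. Write $f_{\mathbf u}$ and $\mathbf z^1_{\mathbf u}$ for its update map and first relay point.

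Fix $n$, and let $\mathbf q=\mathbf q(\mathbf u,s)=f_{\mathbf u}^{-n}((1-s)\mathbf u+s\mathbf z_{\mathbf u}^1)-\mathbf u$. By Brouwer's theorem, the map
$$(\mathbf u,s)\mapsto\Big(\mathbf x^*-\frac{h\,\mathbf q}{\max\{h,\|\mathbf q\|\}},\ \ \min\{1,\max\{0,\,s+h-\|\mathbf q\|\}\}\Big)$$
has a fixed point in $\mathcal B\times[0,1]$. We have $\mathbf q=0$ at $s=0$, and $\|\mathbf q\|>h$ at $s=1$. So the fixed point has $0<s<1$, $\|\mathbf q\|=h$ and $\mathbf u+\mathbf q=\mathbf x^*$. By Lemma 10, $f_{\mathbf u}^t(\mathbf x^*)\in\Gamma_\delta$ for $0\le t\le n$. Now take a limit point of these $\mathbf u$ as $n\to\infty$. $\square$

*Proof of Theorem 9.* We exhibit three relays. In the two-person games, the row player receives $\mathbf x_1^\top\mathbf G\mathbf x_2$, and $\mathsf r_j$ and $\mathsf c_j$ denote the $j$-th row and column.

(a) Let
$$\mathbf G=\begin{pmatrix}2/3&1/3&0\\1/3&2/3&0\\0&0&\mathbf I_{n-2}\end{pmatrix}.$$
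This matrix is symmetric, doubly stochastic and invertible, so the uniform profile is the unique NE. The table lists four fixed points, up to normalization. In each vector the third entry is repeated $n-2$ times.

| $(a_r,a_{r+1})$ | $\mathbf x_1$ | $\mathbf x_2$ | row gains $\mathbf G\mathbf x_2$ | column losses $\mathbf G^\top\mathbf x_1$ |
|---|---|---|---|---|
| $(\mathsf r_1,\mathsf c_1)$ | $(0,3,2)$ | $(0,3,2)$ | $(1,2,2)$ | $(1,2,2)$ |
| $(\mathsf c_1,\mathsf r_2)$ | $(3,0,1)$ | $(0,3,1)$ | $(1,2,1)$ | $(2,1,1)$ |
| $(\mathsf r_2,\mathsf c_2)$ | $(3,0,2)$ | $(3,0,2)$ | $(2,1,2)$ | $(2,1,2)$ |
| $(\mathsf c_2,\mathsf r_1)$ | $(0,3,1)$ | $(3,0,1)$ | $(2,1,1)$ | $(1,2,1)$ |

So $\mathsf r_1,\mathsf c_1,\mathsf r_2,\mathsf c_2$ is a relay in all games near $\mathbf G$. Proposition 11(a) gives non-equilibrium trajectories on which the other $2n-4$ densities persist. By Theorem 8, the remaining four fluctuate. Proposition 11(b), applied to $\mathbf G$, gives the claim about the uniform starting point.

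(b) Here $\mathbf G$ has rows $(0,-1,1)$, $(1,0,-1)$ and $(-1,1,0)$. At $\mathbf x_1=\frac13(1,0,2)$ and $\mathbf x_2=\frac13(0,1,2)$, the two players have payoff vectors $\frac13(1,-2,1)$ and $\frac13(2,-1,-1)$. This is the fixed point needed for $(\mathsf r_2,\mathsf c_1)$. Shifting the strategies cyclically and exchanging the players yields the relay $\mathsf r_2,\mathsf c_1,\mathsf r_3,\mathsf c_2,\mathsf r_1,\mathsf c_3$. Apply Proposition 11(a), noting that in $\Gamma_\delta$ each player has at most one density below $\delta$.

(c) Each player chooses $s_i\in\{0,1\}$. On edge $(i,\ell)$, Player $i$ receives $B_{i\ell}(s_i-\xi_i^*)(s_\ell-\xi^*_\ell)$, where
$$\mathbf B=\begin{pmatrix}0&1&-1&1\\-1&0&1&1\\1&-1&0&1\\-1&-1&-1&0\end{pmatrix},\qquad\xi^*=\big(\tfrac14,\tfrac14,\tfrac14,\tfrac12\big).$$
If $\xi_i$ is the probability that $s_i=1$, then the advantages of strategy $1$ over strategy $0$ form the vector $\mathbf B(\xi-\xi^*)$. As $\det\mathbf B=9$, the unique NE is $\xi^*$. At $\xi=(0,0,\frac34,\frac12)$, the advantages are $(-\frac34,\frac34,0,0)$. By the cyclic symmetry of Players 1, 2 and 3, their three strategies $s_i=1$ form a relay. Apply Proposition 11(a) and Theorem 8. $\square$

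## 6 Hardness of Detecting Exceptions

By Theorem 6, the densities that fluctuate from *almost every* starting point can be found in polynomial time. This fails for the densities that fluctuate from *every* non-equilibrium starting point, unless P = NP.

**Theorem 12.** *Fix a common step-size $\varepsilon>0$. Given a graphical constant-sum game with rational payoffs and a strategy $a$, it is NP-hard to decide whether $x_a$ persists on some non-equilibrium trajectory. This holds even if each player has two strategies and the uniform profile is the unique NE.*

*Proof.* Given positive integers $w_1,\dots,w_n$, it is NP-complete to decide whether $\sum_k\chi_kw_k=0$ for some nonzero $\chi\in\{-1,0,1\}^n$ [20]. Let $w_0=1+\max_{k\ge1}w_k$.

We use players $0,0',1,1',\dots,n,n'$, each with strategies $\pm1$. On edge $(i,\ell)$, Player $i$ receives $\frac12B_{i\ell}s_is_\ell$. Let $P_i=p_{i,+1}-p_{i,-1}$, and let $\xi_i=\tanh(\varepsilon P_i/2)$ be her mean action. One update adds $\mathbf B\xi$ to $\mathbf P$. The skew-symmetric matrix $\mathbf B$ is defined, for $1\le k\le n$, by
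$$\begin{aligned}(\mathbf B\xi)_k&=w_0\xi_{k'}-w_k\xi_0,&\qquad(\mathbf B\xi)_{k'}&=-w_0\xi_k,\\(\mathbf B\xi)_0&=\tfrac12\xi_{0'}+\textstyle\sum_{k\ge1}w_k\xi_k,&(\mathbf B\xi)_{0'}&=-\tfrac12\xi_0 .\end{aligned}$$
It is invertible, so the uniform profile is the unique NE. Let $a$ be strategy $+1$ of Player $0$.

Suppose $\chi$ exists. Start with $P_k=\chi_k$ for $k\ge1$, and all other coordinates zero. Since $\tanh$ is odd, induction shows that $(P_k,P_{k'})$ is always $\chi_k$ times a vector independent of $k$, and that $P_0=P_{0'}=0$. So $x_a\equiv1/2$ on a non-equilibrium trajectory.

Conversely, suppose $x_a$ persists on a non-equilibrium trajectory. Then $P_0$ is bounded below, while
$$R_t:=H(\mathbf x(t))=\frac1\varepsilon\sum_i\ln\cosh\frac{\varepsilon P_i(t)}2=\frac12\|\mathbf P(t)\|_1+\mathcal O(1)$$
tends to infinity. Interpolate $\mathbf P$ linearly, and consider the uniformly Lipschitz curves $s\mapsto\mathbf P(t+sR_t)/R_t$ on $[0,\infty)$. By the Arzelà–Ascoli theorem, they converge locally uniformly along a subsequence $t\to\infty$ to a Lipschitz curve $\mathbf Q$. This curve has three properties:

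- $\|\mathbf Q(s)\|_1=2$ for all $s$, because by Lemma 2, $H$ increases by $o(R_t)$ in $\mathcal O(R_t)$ steps;
- $Q_0\ge0$;
- almost everywhere, $\dot{\mathbf Q}=\mathbf B\zeta$, where $|\zeta_i|\le1$, and $\zeta_i=\operatorname{sign}Q_i$ whenever $Q_i\ne0$.

For the last property, take $\zeta$ to be a weak-* limit of the time-rescaled $\xi$. The rescaled $\xi_i$ tends to $\operatorname{sign}Q_i$ locally uniformly on $\{Q_i\ne0\}$.

If $Q_0>0$ almost everywhere, then $\dot Q_{0'}=-1/2$ almost everywhere, which contradicts boundedness. So $\{Q_0=0\}$ has positive measure. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. We may therefore fix a time at which $Q_0=0$, the last property holds, and $Q_i=0$ implies $(\mathbf B\zeta)_i=0$ for every $i$.

Let $k\ge1$. If $Q_k\ne0$, then $\zeta_k=\pm1$. If $Q_k=0$, then $w_0\zeta_{k'}=w_k\zeta_0$, so $|\zeta_{k'}|<1$; this forces $Q_{k'}=0$, and then $\zeta_k=0$. Hence $\sum_{k\ge1}w_k\zeta_k$ is an integer. It equals $-\frac12\zeta_{0'}$, so both numbers are zero, and $Q_{0'}=0$. As $\mathbf Q\ne0$, some $Q_k$ with $k\ge1$ is nonzero. Thus $\chi=(\zeta_1,\dots,\zeta_n)$ is a solution. $\square$

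## 7 Discussion and Some Open Problems

For games with a unique NE, we have identified the fluctuating densities for almost every starting point. When the NE is also fully mixed, we have found their minimum number over all non-equilibrium starting points. Several questions remain.

- Our results do not decide the behaviour from one prescribed starting point. Theorem 9 shows that the uniform starting point is exceptional in some games. Is it typical in almost every game?
- Theorem 6 allows payoff ties, but Theorem 7 does not. Is uniqueness of the NE enough to make typical play nearly pure most of the time?
- The reduction in Theorem 12 uses many players. Does the problem remain hard for two?
- Do Theorems 6 and 9 extend to the discrete versions of other regularized learning dynamics [16]? The proof of (4) uses the multiplicative form of the update.

## 8 Missing Proofs

**Proof of Lemma 2.** The lower bound follows from (2). For the upper bound we follow Robinson's method [18]. Let $\operatorname{gap}_a(\mathbf q)=\max_{b\in S_{i(a)}}q_b-q_a$, so that $\Psi(\mathbf q)=\mathbf y\cdot\mathbf q+\mathbf y\cdot\operatorname{gap}(\mathbf q)$ for every $\mathbf y\in\Delta$.

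Consider any sequence $\mathbf q(t+1)=\mathbf q(t)+\mathbf A\mathbf y(t)$ with $\mathbf y(t)\in\Delta$. Each gap changes by at most a constant $C_0$ per step. Say that $a$ is *used* at time $t$ if $y_a(t)>0$. Let $L,h\ge1$ be integers, and suppose that $\operatorname{gap}_a(\mathbf q(t))\le L$ whenever $a$ is used at time $t$. Put $C_1=m(1+C_0)$.

*Claim. If an interval $[t_0,t_1)$ has length at most $Lh^{k+1}$ and uses at most $m+k$ strategies, then $\Psi(\mathbf q(t_1))-\Psi(\mathbf q(t_0))\le(k+1)C_1Lh^k$.*

We use induction on $k\ge0$. Split the interval into at most $h$ nonempty blocks of length at most $Lh^k$. Call a block *full* if it uses every strategy used in the interval.

Suppose there is a full block. Let $t'$ be the right endpoint of the last one, and let $\bar{\mathbf y}$ be the average of $\mathbf y$ over $[t_0,t')$. Skew-symmetry gives $\bar{\mathbf y}\cdot(\mathbf q(t')-\mathbf q(t_0))=0$. Every strategy in the support of $\bar{\mathbf y}$ was used within $Lh^k$ steps before $t'$. Therefore
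$$\Psi(\mathbf q(t'))-\Psi(\mathbf q(t_0))\le\bar{\mathbf y}\cdot\operatorname{gap}(\mathbf q(t'))\le m(L+C_0Lh^k)\le C_1Lh^k .$$
If there is no full block, put $t'=t_0$.

When $k=0$, every block is full, and we are done. When $k\ge1$, each block after $t'$ uses at most $m+k-1$ strategies, so it adds at most $kC_1Lh^{k-1}$ by induction. There are at most $h$ such blocks, and the claim follows.

Now consider MW updates from $\mathbf p(0)=\mathbf p$ up to time $T\ge2$; the case $T=1$ holds because $g$ is bounded. A strategy with $\operatorname{gap}_a(\mathbf p(t))>\varepsilon_a^{-1}\ln T$ has $x_a(t)<1/T$. Form $\mathbf y(t)$ from $\mathbf x(t)$ by moving the mass of each such strategy to a strategy of the same player with gap zero. Then $\|\mathbf y(t)-\mathbf x(t)\|_1\le2N/T$. Taking $\mathbf q(0)=\mathbf p(0)$, we get $\|\mathbf q(t)-\mathbf p(t)\|_\infty\le C$ for all $t\le T$.

The claim therefore applies to $[0,T)$ with $L=\lceil C\ln T\rceil$, $k=N-m$ and $h=\lceil T^{1/(k+1)}\rceil$. Since $\Phi-\Psi$ is bounded and $m\ge2$,
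$$\Phi(\mathbf p(T))-\Phi(\mathbf p(0))\le C\,T^{1-1/(N-m+1)}\ln T\le C\,T^{1-1/N}.\qquad\square$$

**Proof of Lemma 5.** (a) Consider the linear program that minimizes $\sum_iu_i$ subject to $\mathbf x\in\Delta$ and $(\mathbf A\mathbf x)_c\le u_{i(c)}$ for all $c\in S$. Its optimal $\mathbf x$ are exactly the NE. Let $y_c$ be the dual variable of the constraint for $c$. The dual maximizes $\sum_i\min_{c\in S_i}(\mathbf A^\top\mathbf y)_c=-\Psi(\mathbf A\mathbf y)$ over $\mathbf y\in\Delta$, so its optimal $\mathbf y$ are also exactly the NE.

By the Goldman–Tucker theorem [12], there are optimal primal and dual solutions in which every inequality has positive slack or a positive dual variable. By uniqueness, $\mathbf x=\mathbf y=\mathbf x^*$. Hence $x^*_a=0$ implies $(\mathbf A\mathbf x^*)_a<u_{i(a)}=(\mathbf A\mathbf x^*)_b$.

(b) Suppose there is no such pair. By skew-symmetry, $\mathbf A\mathbf v_{ab}$ is then constant on each player's equilibrium support. For small $\eta>0$, the profile $\mathbf x^*+\eta\mathbf v_{ab}$ has the same support as $\mathbf x^*$, and each player is still indifferent among the strategies in her support. By (a), her other strategies remain strictly worse. This gives a second NE, a contradiction. $\square$
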